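\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Graph Tikhonov Regularization with Node-wise Accuracy in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random spanning forests (RSFs) give unbiased estimators of the graph Tikhonov solution. Their variance falls only as $1/N$ with the number $N$ of forests, and the cost of a forest is unbounded as the regularization parameters tend to zero. We construct an unbiased estimator whose error at \emph{every} node is at most $\eps$ times the mean absolute deviation of the root-value RSF estimator at that node. It takes $m\log^{O(1)}(n)\log(1/\eps)$ arithmetic operations in expectation on any directed or undirected graph, whatever the weights and the regularization parameters. In particular, a non-negative signal is smoothed with relative error $\eps$ in every entry. The best earlier bound known to us for that task is $m\,2^{O(\sqrt{\log n})}$, for undirected graphs with polynomially bounded integer weights. We deduce similar guarantees for label propagation, hitting times and stationary distributions.
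\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ignals} on graphs are often smoothed in order to take a decision at each node. In semi-supervised learning, for instance, a node receives the class whose smoothed indicator is largest there. Far from the labeled nodes all these scores can be exponentially small, and an approximation that is accurate in norm may say nothing about the decision.

\medskip\noindent\textbf{Graph Tikhonov regularization.}
Given a Laplacian $\ma L$, a non-negative diagonal matrix $\ma Q$ and measurements $\vec y$, the task is to compute
\[
\hat{\vec x}=\ma K\vec y,\qquad \ma K=(\ma L+\ma Q)^{-1}\ma Q .
\]
Graph interpolation has the same form.

\medskip\noindent\textbf{Random spanning forests.}
Pilavc{\i}, Amblard, Barthelm\'e and Tremblay~\cite{PABT} derive two estimators, $\tilde{\vec x}$ and $\bar{\vec x}$, from a random forest. Their main results, Propositions~1 and~2 of~\cite{PABT}, show that both are unbiased and give their variances. The error of $\tilde{\vec x}$ is local: at node $i$, it depends only on the spread of $\vec y$ under the $i$-th row of $\ma K$.

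Dividing the error by $1/\eps$ requires $\eps^{-2}$ forests. Each costs $\tr((\ma L+\ma Q)^{-1}(\ma D+\ma Q))$ random walk steps, where $\ma D$ is the degree matrix. Control variates~\cite{PABT2,Jaquard} lower the variance but keep the rate $\eps^{-2}$.

\medskip\noindent\textbf{Solvers with a global guarantee.}
On undirected graphs, Laplacian solvers reach relative error $\eps$ in the energy norm in nearly linear time, with a factor $\log(1/\eps)$~\cite{ST,JS}. On general directed graphs, the known bounds also depend polylogarithmically on a condition number~\cite{CKPPSV,CKKPPRS,AJSS}, which can be exponential even for unit weights.

These guarantees do not imply the local one. Take a path with unit weights, $\ma Q=\ma I$, and $\vec y$ the indicator of one end. At the other end, both $\hat x$ and the variance of $\tilde x$ are $e^{-\Theta(n)}$. A norm bound matches a single forest there only when $\log(1/\eps)=\Omega(n)$.

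\medskip\noindent\textbf{Solvers with an entrywise guarantee.}
The closest work concerns relative accuracy in every entry, for non-negative right-hand sides. For polynomially bounded integer data and up to logarithmic factors, Ghadiri, Nguyen and Yang~\cite{GNY} obtain time $m\sqrt n$ on undirected graphs and $mn^{1+o(1)}$ on directed graphs. Farfan, Ghadiri and Yang~\cite{FGY} improve the undirected bound to $m\,2^{O(\sqrt{\log n})}$. These papers count bit operations, whereas we count arithmetic operations. We know of no earlier nearly linear bound in either model.

\medskip\noindent\textbf{Our contributions.}
Theorem~\ref{thm:main} strengthens the main results of~\cite{PABT} and keeps exact unbiasedness.
\begin{itemize}
\item The variance of $\tilde{\vec x}$ is multiplied by at most $\eps^2$ at every node, and so is the weighted error of $\bar{\vec x}$. The cost grows as $\log(1/\eps)$.
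\item The error bounds hold on every run, and they give relative accuracy for non-negative signals.
\item The cost is nearly linear and independent of the weights and of $\ma Q$.
\item The node-wise bound holds on directed graphs. A by-product is a nearly linear algorithm for stationary distributions with no dependence on the mixing time.
\end{itemize}

Several ideas come from earlier work. Settling entries in decreasing order of magnitude is due to~\cite{GNY}, and guiding this process by a cover in a metric defined by the inverse matrix is due to~\cite{FGY}. Our ordered, overlapping cover is modeled on the path covers of~\cite{HJS} for shortest paths, and the sampling test in its construction follows~\cite{BNW}. Pushing residual mass is classical~\cite{ACL}. Replacing part of a walk by its exit law appears in~\cite{KM}, and hierarchies of traps in~\cite{FW}. Bias is removed as in~\cite{RG}. What we add is a cover of directed \emph{random walks} built from linear solves, a way to remove all traps in $O(\log n)$ rounds without losing sparsity, and a centering step for signed signals.

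\medskip\noindent\textbf{Organization of the paper.}
Section~\ref{sec:back} collects notation and known results. Section~\ref{sec:est} constructs and analyzes the estimator. Section~\ref{sec:other} treats other graph problems, and Section~\ref{sec:concl} concludes.

\section{Background on RSFs and absorbing walks}\label{sec:back}

\subsection{Graph theory}
Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a directed graph with $n\ge2$ nodes, no loops or parallel edges, and positive real weights. It is undirected if $w$ is symmetric. Put $m=|\mathcal V|+|\mathcal E|$. Let $\ma W$ be the weight matrix, $\ma D$ the diagonal matrix of its row sums, and $\ma L=\ma D-\ma W$. The diagonal entries of $\ma Q$ are $q_i\ge0$. We assume that every node can reach a node with $q_i>0$, so that $\ma K$ exists and is stochastic.

Inequalities and absolute values of vectors and matrices are entrywise. We write $\ma X\approx_\delta\ma Y$ for $e^{-\delta}\ma Y\le\ma X\le e^\delta\ma Y$. Arithmetic operations on reals, comparisons and random draws have unit cost.

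\subsection{Random spanning forests and their estimators}
The RSF is a spanning forest with edges directed towards the roots. Its probability is proportional to the product of its edge weights and of the $q_j$ of its roots. Node $i$ has root $j$ with probability $\ma K_{ij}$, also on directed graphs~\cite{AG}.

The estimator $\tilde x(i)$ is the measurement at the root of $i$, so $\mathbb E[\tilde{\vec x}]=\hat{\vec x}$. Its mean absolute deviation about the median is
\begin{equation}\label{eq:Delta}
\Delta_i=\min_{a\in\mathbb R}\mathbb E|\tilde x(i)-a|=\min_{a\in\mathbb R}\sum_j\ma K_{ij}|y_j-a| .
\end{equation}
The choices $a=\hat x(i)$ and $a=0$ give
\begin{equation}\label{eq:Delta2}
\Delta_i^2\le\Var(\tilde x(i)),\qquad \Delta_i\le(\ma K|\vec y|)_i .
\end{equation}

On undirected graphs, $\bar x(i)$ is the $q$-weighted mean of $\vec y$ over the tree of $i$. By~\cite[Prop.~2]{PABT}, it is unbiased and
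\begin{equation}\label{eq:xbar}
\mathbb E\|\bar{\vec x}-\hat{\vec x}\|_{\ma Q}^2=\vec y^\top(\ma Q\ma K-\ma K^\top\ma Q\ma K)\vec y=\hat{\vec x}^\top\ma L\hat{\vec x}.
\end{equation}
Here $\|\vec z\|^2_{\ma Q}=\vec z^\top\ma Q\vec z$, and the last equality follows from $\ma L\hat{\vec x}=\ma Q(\vec y-\hat{\vec x})$.

\subsection{Useful properties of Green matrices}

\noindent\textbf{Absorbing chains.}
Add a set $\Gamma=\{\Gamma_j:j\in\mathcal V\}$ of absorbing states, called sinks. A \emph{chain} $(\ma P,\ma B)$ moves from node $i$ to node $j$ with probability $\ma P_{ij}$ and to $\Gamma_j$ with probability $\ma B_{ij}$, and is absorbed almost surely. Its Green matrix is $\ma G=(\ma I-\ma P)^{-1}$ and its absorption matrix is $\ma G\ma B$. The \emph{original chain} is
\[
\ma P=(\ma D+\ma Q)^{-1}\ma W,\qquad \ma B=(\ma D+\ma Q)^{-1}\ma Q .
\]
It has at most $m$ transitions, and its absorption matrix is $\ma K$.

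\medskip\noindent\textbf{Stability.}
Consider the entries of $\ma G$, and the probabilities of first entering $R\cup\Gamma$ at a given state, for $R\subseteq\mathcal V$. By the forest formulas~\cite{FW,PT}, each is a ratio of two polynomials in the transition probabilities, with non-negative coefficients and degree at most $n$. Hence (see also~\cite{OC}):
\begin{itemize}
\item[(S)] If every transition probability changes by a factor within $e^{\pm\delta}$, these quantities change by factors within $e^{\pm2n\delta}$.
\end{itemize}

\noindent\textbf{Walk sums.}
Now let $\ma P$ be any non-negative square matrix with index set $V$. A walk is a sequence $v_0,\dots,v_p$ with $p\ge0$, and its weight is $\prod_t\ma P_{v_{t-1}v_t}$. The entry $\ma G_{uv}$ of $\ma G=\sum_{p\ge0}\ma P^p$ is the total weight of the walks from $u$ to $v$. The matrix $\ma G^S$ counts only the walks inside $S\subseteq V$. Let $\vol(S)$ be $|S|$ plus the number of non-zero entries in the rows indexed by $S$.

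We call $\ma P$ \emph{$T$-bounded} if $T=2^\lambda$ for an integer $\lambda$, $T\ge100\vol(V)$, and $\sum_{u,v}\ma G_{uv}\le T$. Transposes and principal submatrices inherit this property.

The walks from $u$ to $v$ that visit $c$ have total weight $\ma G_{uc}\ma G_{cv}/\ma G_{cc}$, as one sees by cutting them at their first visit to $c$. Thus $\ma G_{uc}\ma G_{cv}\le\ma G_{cc}\ma G_{uv}$, and a $T$-bounded matrix satisfies
\begin{equation}\label{eq:tri}
\ma G_{uc}\ma G_{cv}\le T\,\ma G_{uv},\qquad \ma G^2\le T\,\ma G .
\end{equation}
The same holds for every $\ma G^S$.

\medskip\noindent\textbf{Solving in norm.}
We use the M-matrix solver of~\cite{AJSS}, which builds on~\cite{CKPPSV,CKKPPRS}. Let $\ma P\ge0$ have spectral radius below one. The solver treats a system in $\ma I-\ma P$ and reaches relative residual $\delta$ with high probability. Its cost is the number of non-zero entries of $\ma I-\ma P$ times a polylogarithm of the dimension, the condition number and $1/\delta$.

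For a $T$-bounded matrix the condition number is $T^{O(1)}$. Entries smaller than $\delta/T^4$ may be dropped beforehand, so the range of the entries plays no role. We check the residual and repeat on failure. This gives the following primitive, in which $\vec b$ is a row vector on $S$ and $0<\delta\le1/2$.
\begin{itemize}
\item[(N)] If $\ma P$ is $T$-bounded, one can find $\vec z$ with $\|\vec z-\vec b\ma G^S\|_\infty\le\delta\|\vec b\|_1$ at expected cost $\vol(S)\log^{O(1)}(T/\delta)$.
\end{itemize}
Here and below, guarantees on outputs hold on every run. Only the costs are bounded in expectation.

\section{An estimator with node-wise accuracy}\label{sec:est}

\begin{theorem}\label{thm:main}
For all $\mathcal G$, $\ma Q$, $\vec y$ as above and $0<\eps\le1/2$, one can compute a random vector $\check{\vec x}$ at expected cost $m\log^{O(1)}(n)\log(1/\eps)$, with absolute implied constants, such that:
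\begin{enumerate}
\item $\mathbb E[\check{\vec x}]=\hat{\vec x}$.
\item $|\check x(i)-\hat x(i)|\le\eps\Delta_i$ at every node $i$.
\item If $\mathcal G$ is undirected, then also
\[
\|\check{\vec x}-\hat{\vec x}\|^2_{\ma Q}\le\eps^2\,\vec y^\top(\ma Q\ma K-\ma K^\top\ma Q\ma K)\vec y .
\]
\end{enumerate}
\end{theorem}

By Eq.~\eqref{eq:Delta2}, the second item gives $\Var(\check x(i))\le\eps^2\Var(\tilde x(i))$. It also gives $|\check{\vec x}-\hat{\vec x}|\le\eps\hat{\vec x}$ when $\vec y\ge0$.

Sections~\ref{sub:cover} and~\ref{sub:push} give an entrywise solver for $T$-bounded matrices. In these two subsections $\ma P$ is $T$-bounded, $n=|V|$, $m=\vol(V)$, and vectors are rows. Section~\ref{sub:traps} converts the original chain into a $T$-bounded one with $\log T=O(\log^2n)$. Section~\ref{sub:final} completes the proof.

\subsection{Covering the walks}\label{sub:cover}

A list $C_1,\dots,C_k$ of subsets of $V$ \emph{covers} a walk if its sequence of nodes can be cut into $k$ consecutive pieces, possibly empty, with the $j$-th piece inside $C_j$. The sets may overlap.

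\begin{proposition}\label{prop:cover}
At expected cost $m\lambda^{O(1)}$, one can compute a list of non-empty sets $C_1,\dots,C_k$, called clusters, and a number $\gamma\in(0,1)$ with $\log(1/\gamma)=O(\lambda^3)$, such that:
\begin{enumerate}
\item[(a)] $\sum_j\vol(C_j)\le55m$, and in particular $k\le T$;
\item[(b)] $\ma G_{uv}\ge\gamma$ whenever $u$ and $v$ lie in a common cluster;
\item[(c)] the walks that are not covered have total weight at most $1/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta=T^{-7}$, $h=\lambda(\lambda+1)$, $H=h+\lambda+3$ and $\gamma=\eta^{2H}$. We show how to split a non-empty set $S$, and then recurse from $S=V$.

\emph{Levels.} For $A\subseteq S$ let $g(v)=\sum_{a\in A}\ma G^S_{av}$. By (N), estimate $g$ within $\eta^H$. Let $\phi_A^+(v)$ be the least $j\in\{0,\dots,H-1\}$ for which the estimate at $v$ is at least $\eta^j/2$, or $H$ if there is none. For $0\le j<H$,
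\begin{equation}\label{eq:level}
g(v)\ge\eta^j\ \Rightarrow\ \phi_A^+(v)\le j\ \Rightarrow\ g(v)\ge\eta^j/4 .
\end{equation}
Write $u\to v$ if $\ma G^S_{uv}\ge T^{-5}$. In that case $g(v)\ge T^{-6}g(u)$ by Eq.~\eqref{eq:tri}. Eq.~\eqref{eq:level} therefore gives:
\begin{itemize}
\item $\phi_A^+=0$ on $A$.
\item If $u\to v$, then $\phi_A^+(v)\le\phi_A^+(u)+1$.
\item If $A=A_1\cup A_2$, then $\min(\phi^+_{A_1},\phi^+_{A_2})\le\phi_A^++1$.
\end{itemize}
Define $\phi_A^-$ in the same way from $\sum_{a\in A}\ma G^S_{va}$. It has the same properties with the arrow reversed.

\emph{Cutting walks.} Call a walk in $S$ \emph{regular} if $u\to v$ whenever $u$ occurs no later than $v$ on it. Cut such a walk just before its first node with $\phi_A^+<j$, if there is one. The first piece lies in $\{\phi_A^+\ge j\}$ and the second in $\{\phi_A^+\le j\}$. Similarly, the list $\{\phi_A^-\le j\},\{\phi_A^-\ge j\}$ covers all regular walks. Pieces of regular walks are regular.

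\emph{Testing neighborhoods.} Write $\pi(X)=\vol(X)/\vol(S)$ and $N_j(a)=\{v\in S:\ma G^S_{av}\ge\eta^j\}$. Draw $18\lambda$ independent nodes $c$ with law $\pi$. Let $A^+$ consist of the nodes $a$ for which at most half of the samples satisfy $\phi^-_{\{c\}}(a)\le h+1$. By Eq.~\eqref{eq:level}, this condition holds if $c\in N_{h+1}(a)$, and it implies $c\in N_{h+2}(a)$. Define $A^-$ with all directions reversed.

These tests involve at most $4n$ deterministic neighborhoods. By Hoeffding's inequality, all their sample frequencies are within $1/6$ of their $\pi$-measures with probability at least $1-8ne^{-\lambda}\ge1/2$. On this event,
\begin{equation}\label{eq:test}
\begin{aligned}
a\in A^+&\ \Rightarrow\ \pi(N_{h+1}(a))\le2/3,\\
a\notin A^+&\ \Rightarrow\ \pi(N_{h+2}(a))\ge1/3,
\end{aligned}
\end{equation}
and likewise for $A^-$. We consider two cases on this event.

\emph{Case 1: $\pi(A^+)\ge1/3$ or $\pi(A^-)\ge1/3$.} By symmetry, assume the former. Start with $A=A^+$ and $r=0$, and maintain the inequality $\pi\{\phi_A^+\le r\}\ge1/3$.

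While $\pi\{\phi_A^+\le r+\lambda\}>2/3$, divide $A$ into two halves by cardinality. One half $A'$ satisfies $\pi\{\phi^+_{A'}\le r+\lambda+1\}\ge1/3$. Replace $(A,r)$ by $(A',r+\lambda+1)$.

Fewer than $\lambda$ halvings lead to a singleton, so $r+\lambda\le h$ throughout. If $A=\{a\}$, the loop stops, because $\{\phi^+_A\le h\}\subseteq N_{h+1}(a)$ and $a\in A^+$. When the loop stops, choose an integer $j\in(r,r+\lambda]$ with $\pi\{\phi_A^+=j\}\le1/\lambda$. Replace $S$ by the list
\[
\{\phi_A^+\ge j\},\quad\{\phi_A^+\le j\}.
\]
Both sets have $\pi$-measure at most $2/3$.

\emph{Case 2: otherwise.} Choose $c\in S\setminus(A^+\cup A^-)$ and put $\phi^\pm=\phi^\pm_{\{c\}}$. By Eqs.~\eqref{eq:level} and~\eqref{eq:test}, $\pi\{\phi^\pm\le h+2\}\ge1/3$. Choose integers $j,j'\in(h+2,h+2+\lambda]$ such that $\pi\{\phi^+=j\}$ and $\pi\{\phi^-=j'\}$ are at most $1/\lambda$. Replace $S$ by the list
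\[
\{\phi^+\ge j\},\ \{\phi^+\le j,\phi^-\le j'\},\ \{\phi^+\le j,\phi^-\ge j'\}.
\]
The first and third sets have $\pi$-measure at most $2/3$. The middle set becomes a cluster and is not split further. For $u,v$ in it,
\[
\ma G_{uv}\ge\ma G^S_{uc}\ma G^S_{cv}/T\ge\eta^{j+j'}/(16T)\ge\gamma,
\]
which proves (b).

\emph{Recursion.} If the loop fails to stop at a singleton, or if one of the bounds $2/3$ fails, we draw new samples. The expected number of attempts is at most two, and each uses $O(\lambda)$ calls to (N) on $S$. Every accepted list covers the regular walks of $S$ and has total volume at most $(1+2/\lambda)\vol(S)$. We discard empty sets and split, in place, each set that is not a cluster.

Volumes shrink by a factor $2/3$, so there are at most $2\lambda$ generations. The total volume of the list never exceeds $(1+2/\lambda)^{2\lambda}m\le55m$. This proves (a) and the cost bound. At most $110\lambda m\le T^2$ sets are split.

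By induction on the recursion, an uncovered walk has a subwalk inside some split set $S$ whose endpoints $u,v$ satisfy $\ma G^S_{uv}<T^{-5}$. For a fixed $S$, the walks with such a subwalk have total weight at most
\[
\sum_{i,u,v,j}\ma G_{iu}\,T^{-5}\,\ma G_{vj}\le T^{-3}.
\]
Summing over $S$ proves (c).
\end{proof}

\subsection{Entrywise solutions for $T$-bounded matrices}\label{sub:push}

To compute $\vec b\ma G$ for $\vec b\ge0$, we keep a partial solution $\vec x$ and a residual $\vec r\ge0$. Let $\vec r_C$ denote $\vec r$ with its entries outside $C$ set to zero, and let $\bar C=V\setminus C$. An exact \emph{push} on $C$ is the update
\begin{equation}\label{eq:push}
\vec x\leftarrow\vec x+\vec z,\qquad \vec r\leftarrow\vec r_{\bar C}+(\vec z\ma P)_{\bar C},
\end{equation}
with $\vec z=\vec r_C\ma G^C$. Cutting walks at their first exit from $C$ shows that it preserves $\vec x+\vec r\ma G$.

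Pushing all clusters in order shrinks the residual, but many such sweeps are needed to reach the smallest entries. Algorithm~\ref{alg} therefore pushes a cluster only during $J$ consecutive sweeps, where $J=O(\lambda^3)$ is the least positive integer with
\begin{equation}\label{eq:J}
2^J\ge16JT^9/\gamma .
\end{equation}
A cluster is first asleep, then awake, and finally retired. A node is \emph{closed} if it lies in a retired cluster. The instruction \texttt{Wake} wakes each sleeping cluster that contains a node with $r_v\ge T^{-4}\theta$. The instruction \texttt{Erase} sets $\vec r$ to zero on the closed nodes.

\begin{algorithm}
\caption{\texttt{Sweep}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\ma P$, $\vec b\ge0$, clusters $C_1,\dots,C_k$
\State \textbf{Initialize:} $\vec x\leftarrow0$, $\vec r\leftarrow\vec b$, all clusters asleep
\While{$\vec r\ne0$}\Comment{one sweep}
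\State $\theta\leftarrow\|\vec r\|_1$; \texttt{Wake}
\For{$C=C_1,\dots,C_k$, if $C$ is awake at its turn}
\State by (N), find $\vec z\ge0$ supported on $C$ with
\Statex \hspace{5em}$\|\vec z-\vec r_C\ma G^C\|_\infty\le2^{-J}\|\vec r_C\|_1$
\State apply Eq.~\eqref{eq:push}; \texttt{Erase}; \texttt{Wake}
\EndFor
\State retire the clusters that have been awake in $J$ sweeps
\State \texttt{Erase}
\EndWhile
\State \textbf{return} $\vec x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:solve}
Let $\ma P$ be $T$-bounded, $\vec b$ a real vector and $0<\eps\le1/2$. At expected cost $m\lambda^{O(1)}\log(1/\eps)$, one can compute $\vec x$ with
\[
|\vec x-\vec b\ma G|\le\eps\,|\vec b|\ma G .
\]
The same holds for products of $\ma G$ with column vectors.
\end{proposition}

\begin{proof}
We first show that, for $\vec b\ge0$, Algorithm~\ref{alg} has relative error at most $1/(4T)$ in each entry. The condition $\vec z\ge0$ is met by setting negative entries to zero.

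\emph{Each sweep halves the residual.} Let $\Pi_j\ge0$ be the matrix by which an exact push on $C_j$ multiplies $\vec r$. It sums the walks stopped at their first node outside $C_j$. A product of consecutive $\Pi_j$'s counts each walk at most once, so it is at most $\ma G$.

A walk $v_0,\dots,v_p$ counted by $\Pi_1\cdots\Pi_k$ has stopping indices $0=t_0\le\dots\le t_k=p$ with $v_{t_j}\notin C_j$ for $j\ge1$. Suppose that it is covered, with the $j$-th piece occupying the indices $[s_{j-1},s_j)$, where $s_0=0$ and $s_k=p+1$. Then $t_j\ge s_j$ by induction on $j$, which is impossible for $j=k$. So the walk is uncovered. By (c), the entries of $\Pi_1\cdots\Pi_k$ sum to at most $1/T$.

Let $\vec r^{(j)}$ be the residual after the turn of $C_j$. Both before and after erasing,
\[
\vec r^{(j)}\le\vec r^{(j-1)}\Pi_j+\vec e_j
\]
for a vector $\vec e_j\ge0$ bounded as follows.
\begin{itemize}
\item If $C_j$ is retired, it holds no residual, and $\vec e_j=0$.
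\item If $C_j$ is asleep, $\vec e_j$ is its residual, and $\|\vec e_j\|_1\le nT^{-4}\theta$.
\item If $C_j$ is awake, $\|\vec e_j\|_1\le2^{-J}T\|\vec r^{(j-1)}\|_1$, since the entries of $\ma P$ sum to at most $T$.
\end{itemize}
Induction on $j$ gives $\|\vec e_j\|_1\le T^{-3}\theta$ and
\begin{equation}\label{eq:mass}
\|\vec r^{(j)}\|_1\le T\theta+T\sum_{i\le j}\|\vec e_i\|_1\le2T\theta .
\end{equation}
At the end of the sweep, $\|\vec r\|_1\le\theta/T+kT^{-2}\theta\le\theta/2$.

\emph{Cost.} By (c), applied to one-node walks, every node lies in a cluster. At the start of a sweep, the largest residual is at least $\theta/n$ and sits on a node that is not closed. The clusters of that node are then awake. Hence there are at most $kJ$ sweeps, and the algorithm ends with $\vec r=0$.

Each cluster is pushed at most $J$ times. Keep the awake clusters in a search tree ordered by index, update $\|\vec r\|_1$ incrementally, and keep in a heap the residuals of the nodes that have never reached the waking threshold. The clusters of a node are scanned only when it first reaches the threshold. Erasing concerns only entries just changed or just closed. By (a) and (N), the expected cost is $m\lambda^{O(1)}$.

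\emph{Accuracy.} Put $\vec f=\vec x+\vec r\ma G$. It equals $\vec b\ma G$ at the start and $\vec x$ at the end. Write $\ma G_u$ for the $u$-th row of $\ma G$. By (b) and Eq.~\eqref{eq:tri},
\begin{equation}\label{eq:harnack}
\ma G_u\le(T/\gamma)\,\ma G_v\quad\text{for $u,v$ in a common cluster.}
\end{equation}
Since $\ma I+\ma P\ma G=\ma G$, an inexact push on $C$ changes $\vec f$ by at most
\[
2^{-J}\|\vec r_C\|_1\sum_{u\in C}\ma G_u\le\frac{2^{-J}nT}{\gamma}\,\vec r_C\ma G\le\frac{2^{-J}nT}{\gamma}\,\vec f .
\]

Next consider an erasure at a node $v$ of a retired cluster. That cluster was woken by one of its nodes $u$. Let $\theta_0$ and $\vec f_0$ be the values of $\theta$ and $\vec f$ at that moment. By Eq.~\eqref{eq:harnack},
\[
\vec f_0\ge T^{-4}\theta_0\ma G_u\ge T^{-5}\gamma\,\theta_0\ma G_v .
\]
At least $J$ sweeps have ended since then, so Eq.~\eqref{eq:mass} bounds the erased amount by $2^{1-J}T\theta_0$. The erasure thus changes $\vec f$ by at most $2^{1-J}T^6\gamma^{-1}\vec f_0$.

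There are at most $kJ(1+2n)\le T^2J$ pushes and single-node erasures. As long as $\vec f\le2\vec b\ma G$, their total effect is at most
\[
4J2^{-J}T^8\gamma^{-1}\,\vec b\ma G\le\vec b\ma G/(4T)
\]
by Eq.~\eqref{eq:J}. By induction, the condition $\vec f\le2\vec b\ma G$ holds throughout, and the claimed accuracy follows.

\emph{Refinement.} For a signed vector $\vec b$, treat its positive and negative parts separately. The error is then at most $|\vec b|\ma G/(4T)$.

Suppose that $\vec e=\vec b\ma G-\vec x$ satisfies $|\vec e|\le\alpha|\vec b|\ma G$, as it does for $\vec x=0$ and $\alpha=1$. The vector $\vec b'=\vec b-\vec x(\ma I-\ma P)$ equals $\vec e(\ma I-\ma P)$. By Eq.~\eqref{eq:tri},
\[
|\vec b'|\ma G\le2|\vec e|\ma G\le2\alpha|\vec b|\ma G^2\le2\alpha T|\vec b|\ma G .
\]
Adding to $\vec x$ the computed value of $\vec b'\ma G$ therefore halves $\alpha$. We repeat this $\lceil\log_2(1/\eps)\rceil$ times. For column vectors, apply the result to $\ma P^\top$.
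\end{proof}

\subsection{Removing the traps}\label{sub:traps}

The original chain may stay in some regions for an arbitrarily long time, so it has no useful bound $T$. We now shorten these stays. From here on, $n$ and $m$ refer to $\mathcal G$ again, and $\ma G$ is the Green matrix of the original chain.

\begin{proposition}\label{prop:traps}
Let $0<\eps\le1/2$. At expected cost $m\log^{O(1)}(n)\log(1/\eps)$, one can compute a chain $(\ma P',\ma B')$ with $O(m\log n)$ transitions and Green matrix $\ma G'$ such that:
\begin{enumerate}
\item[(a)] $\ma P'$ is $T$-bounded, where $T$ depends only on $n$ and $m$, and $\log T=O(\log^2n)$;
\item[(b)] $\ma K'=\ma G'\ma B'$ satisfies $\ma K'\approx_\eps\ma K$;
\item[(c)] $\ma G\approx_\eps\ma G'\ma E$, where $\ma E$ is given as a product of $O(\log n)$ non-negative matrices with $O(n)$ non-zero entries each.
\end{enumerate}
\end{proposition}

\begin{proof}
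Put $\nu=\lceil\log_2n\rceil$, $\kappa=1/(100\nu^2)$ and $\delta=\min(\eps,\kappa)/(18n\nu)$. Let $T$ be the least power of two above $700\nu m(5/\kappa)^{6\nu}$.

We maintain a chain and a shrinking set $R\subseteq\mathcal V$ of \emph{roots}. We start from the original chain with $R=\mathcal V$, and stop when $R$ is empty. We will show by induction on the rounds that:
\begin{itemize}
\item there are at most $6\nu$ rounds;
\item the chain always has at most $6\nu m$ transitions;
\item after $t$ rounds, the expected time to reach $R\cup\Gamma$ from any node is at most $(5/\kappa)^t-1$.
\end{itemize}
The transition matrix restricted to $\mathcal V\setminus R$ is then $T$-bounded, so Proposition~\ref{prop:solve} applies to it and to its principal submatrices. A round has three steps.

\emph{Step 1: basins.} Let $p(v,r)$ be the probability that the walk from $v$ first enters $R\cup\Gamma$ at $r$, with time zero included. Label the roots by distinct strings of $\nu$ bits. For each position and each bit value, estimate within $\kappa$ the probability of entering at a root with that value in that position. This takes $2\nu$ solves for all $v$ together.

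Suppose that, for a node $v\notin R$, every position has a value whose estimate is at least $1-2\kappa$. By the union bound, these values spell the label of a root $r$ with $p(v,r)\ge1-3\nu\kappa$. We then put $v$ in the basin $U_r$. Each root is put in its own basin. The basins are disjoint, and for every state $v$,
\begin{equation}\label{eq:basin}
p(v,r)\ge1-\kappa\ \Rightarrow\ v\in U_r\ \Rightarrow\ p(v,r)\ge1-3\nu\kappa .
\end{equation}

\emph{Step 2: shortcuts.} For all roots $r$ simultaneously, replace the transitions out of $r$ by the law of the first state outside $U_r$ of the walk from $r$.

To compute this law, let $\ma P$ be the current matrix and $U=U_r\setminus\{r\}$. Put $z_r=1$ and $\vec z_U=\ma P_{r,U}(\ma I-\ma P_{U,U})^{-1}$. Thus $\vec z$ gives the expected numbers of visits before the walk returns to $r$ or leaves $U_r$. Sum the transitions leaving $U_r$, weighting those from $v$ by $z_v$, and divide by their total $Z>0$. The result is the exit law. Moreover, $\vec z/Z$ gives the expected numbers of visits before leaving $U_r$. Proposition~\ref{prop:solve} with accuracy $\delta/4$ yields both vectors within factors $e^{\pm\delta}$. Since the basins are disjoint, the total size of these solves is $O(m\nu)$.

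With exact laws, the new walk is the old walk with some visits deleted. Each deleted stretch follows a visit to a root $r$ and lies in $U_r$, which contains no sink and no other root. Hence the entrance law into $R'\cup\Gamma$ is unchanged for every $R'\subseteq R$. Counting visits shows that the old Green matrix is the new one times $\ma E_t$, where $\ma E_t$ is the identity with each row $r\in R$ replaced by the corresponding $\vec z/Z$.

By (S), the computed laws and the computed $\ma E_t$ alter these identities by factors within $e^{\pm(2n+1)\delta}$. Over all rounds the factors stay within $e^{\pm\min(\eps,\kappa)}$. This gives (b) and (c), with $\ma E=\cdots\ma E_2\ma E_1$.

\emph{Step 3: releasing roots.} Step~2 changes neither $p$ nor the time needed to reach $R\cup\Gamma$. A root $r$ now jumps out of $U_r$. By Eq.~\eqref{eq:basin}, its next visit to $R\cup\Gamma$ differs from $r$ with probability at least $\kappa$.

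Color the sinks red, and color the roots red or blue by independent fair coins. Let $p_r$ be the probability that this next visit is red. Given that $r$ is blue, $p_r\ge\kappa/2$ with probability at least $1/2$, as one sees by swapping the colors of all other roots. Estimate all $p_r$ within $\kappa/8$ by one solve, and select the blue roots whose estimate is at least $3\kappa/8$.

On average at least $|R|/4$ roots are selected, so at least $|R|/8$ are selected with probability at least $1/7$. Recolor until this happens, and then remove the selected roots from $R$. Since $n(7/8)^{6\nu}<1$, there are at most $6\nu$ rounds.

Every removed root has $p_r\ge\kappa/4$, and the red roots remain. If $\tau$ bounded the expected time to reach $R\cup\Gamma$, the new time is therefore at most $\tau+(4/\kappa)(1+\tau)$. So $1+\tau$ grows by a factor at most $5/\kappa$, as claimed.

\emph{Sparsity.} It remains to count the transitions. Start with sets $X_v=\{v\}$, and in Step~2 replace each $X_r$, $r\in R$, by $\bigcup_{v\in U_r}X_v$. By induction, every successor of $v$ in the current chain is a successor of some node of $X_v$ in the original chain.

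Let $R_t$ be the root set at the start of round $t$, and put $\beta=4\nu\kappa$. We claim the following for $r\in R_t$ and $u\in X_r$ after round $t$: the \emph{original} walk from $u$ first enters $R_t\cup\Gamma$ at $r$ with probability at least $1-t\beta$.

This is clear for $t=1$, where every node is a root and $X_r=\{r\}$. For $t>1$, take $v\in U_r$ such that $u\in X_v$ before the round, and let $s<t$ be the last round in which $X_v$ was updated. The original walk from $u$ first enters $R_s\cup\Gamma$ at $v$ with probability at least $1-s\beta$. By Eq.~\eqref{eq:basin} and Step~2, the original walk from $v$ first enters $R_t\cup\Gamma$ at $r$ with probability at least $e^{-\kappa}(1-3\nu\kappa)\ge1-\beta$. Since $R_t\subseteq R_s$, the strong Markov property proves the claim.

We have $t\beta\le24\nu^2\kappa<1/2$, so the sets $X_r$, $r\in R_t$, are disjoint. The rows written in round $t$ thus hold at most $m$ transitions in total. All rows are written in round~1, so the chain never has more than $6\nu m$ transitions. This completes the induction. At the end $R$ is empty, which gives (a). The cost bound follows from Proposition~\ref{prop:solve}.
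\end{proof}

\subsection{Estimation of $\hat{\vec x}=\ma K\vec y$}\label{sub:final}

Propositions~\ref{prop:solve} and~\ref{prop:traps} already give the error $\eps\ma K|\vec y|$. This can be much larger than $\eps\Delta_i$, for instance where the signal is nearly constant. We therefore center the computation separately at each node.

\begin{proposition}\label{prop:interval}
Let $0<\eps\le1/2$. At expected cost $m\log^{O(1)}(n)\log(1/\eps)$, one can compute for every node $i$ an interval of length at most $\eps\Delta_i$ that contains $\hat x(i)$.
\end{proposition}

\begin{proof}
Take $T$ from Proposition~\ref{prop:traps}, and apply that proposition with accuracy $\alpha=\eps/(288nT)$.

Sort the measurements, breaking ties arbitrarily, and let $\rho_j\in\{1,\dots,n\}$ be the rank of $y_j$. By Proposition~\ref{prop:solve}, estimate each mean rank $\sum_j\ma K'_{ij}\rho_j$ within $1/4$. Round it to the nearest $k_i\in\{1,\dots,n\}$, and let $c_i$ be the measurement of rank $k_i$.

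The mean rank is within $3/4$ of $k_i$. Under the $i$-th row of $\ma K'$, each of the events $\{\rho_j\ge k_i\}$ and $\{\rho_j\le k_i\}$ therefore has probability at least $1/(4n)$. For $a\in\mathbb R$, put $\vec f^a=\ma K'|\vec y-a\vec 1|$. On one of the two events $|y_j-a|\ge|c_i-a|$, so
\begin{equation}\label{eq:center}
|c_i-a|\le4nf_i^a .
\end{equation}

Define
\[
b_i=\sum_j\ma P'_{ij}(c_j-c_i)+\sum_j\ma B'_{ij}(y_j-c_i),
\]
so that $\ma K'\vec y=\vec c+\ma G'\vec b$. Define $s_i$ by the same formula with absolute values of the differences, and put $\vec u=\ma G'\vec s$. If the sink $\Gamma_j$ is given the value $y_j$, then $u_i$ is the expected total variation of $\vec c$ along the walk from $i$. Hence
\begin{equation}\label{eq:ulow}
u_i\ge\sum_j\ma K'_{ij}|y_j-c_i| .
\end{equation}

Conversely, Eq.~\eqref{eq:center} and the identity $\vec f^a=\ma P'\vec f^a+\ma B'|\vec y-a\vec 1|$ give $\vec s\le8n\vec f^a$. By Eq.~\eqref{eq:tri}, $\ma G'\vec f^a\le T\vec f^a$. Thus $\vec u\le8nT\vec f^a$ for every $a$. Since $\ma K'\le2\ma K$, minimizing over $a$ at each node gives
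\begin{equation}\label{eq:uup}
u_i\le16nT\Delta_i .
\end{equation}

Both $\ma K$ and $\ma K'$ are stochastic, and $|\ma K-\ma K'|\le2\alpha\ma K'$. By Eq.~\eqref{eq:ulow},
\[
|(\ma K\vec y-\ma K'\vec y)_i|=\Big|\sum_j(\ma K_{ij}-\ma K'_{ij})(y_j-c_i)\Big|\le2\alpha u_i .
\]
Proposition~\ref{prop:solve} gives $\ma G'\vec b$ with error at most $\alpha\ma G'|\vec b|\le\alpha\vec u$. Adding $\vec c$, we obtain $\vec x$ with $|\vec x-\hat{\vec x}|\le3\alpha\vec u$. The same proposition gives $\vec u'$ with $|\vec u'-\vec u|\le\vec u/2$. The interval with center $x_i$ and radius $6\alpha u'_i$ contains $\hat x(i)$. By Eq.~\eqref{eq:uup}, its length is at most $18\alpha u_i\le\eps\Delta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any vector with entries in the intervals of Proposition~\ref{prop:interval} satisfies item~2.

\emph{The undirected case.} Let $F$ be a maximum-weight spanning forest of $\mathcal G$, with Laplacian $\ma L_F$. Put $\ma M=\ma L+\ma Q$ and $\ma M_F=\ma L_F+\ma Q$. The endpoints of any edge are joined in $F$ by fewer than $n$ edges that are at least as heavy. Hence $\ma M_F\preceq\ma M\preceq mn\ma M_F$ in the semidefinite order. Systems in $\ma M_F$ are solved exactly in $O(n)$ operations by eliminating leaves.

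Let $\vec x_F=\ma M_F^{-1}\ma Q\vec y$ and $\vec e=\vec x_F-\hat{\vec x}$. Then $\ma M_F\vec e=(\ma L-\ma L_F)\hat{\vec x}$, so
\[
\|\vec e\|_{\ma M}^2\le mn\,\vec e^\top(\ma L-\ma L_F)\hat{\vec x}\le mn\|\vec e\|_{\ma M}\|\hat{\vec x}\|_{\ma L}.
\]
For a symmetric diagonally dominant system, the solver of~\cite{ST} multiplies the $\ma M$-norm of the error by at most $\delta$ at expected cost $m\log^{O(1)}(n)\log(1/\delta)$. Run it from $\vec x_F$ with $\delta=\eps/(mn)^2$.

For any candidate with residual $\vec r$, the quantity $\vec r^\top\ma M_F^{-1}\vec r$ lies between $1$ and $mn$ times the squared $\ma M$-norm of its error. Accept the output if this quantity is at most $\eps^2(mn)^{-3}$ times its initial value, and repeat otherwise. A successful run is accepted, and every accepted output $\vec x'$ satisfies
\[
\|\vec x'-\hat{\vec x}\|_{\ma Q}\le\|\vec x'-\hat{\vec x}\|_{\ma M}\le\eps\|\hat{\vec x}\|_{\ma L}.
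\]
Project each entry of $\vec x'$ onto its interval. No entry moves away from $\hat{\vec x}$. By Eq.~\eqref{eq:xbar}, the result satisfies items~2 and~3.

\emph{Removing the bias.} For $k\ge0$, let $\vec x^{(k)}$ be obtained as above with accuracy $\eps_k=4^{-k}\eps/6$. Independently, draw an integer $N\ge0$ with $\mathbb P(N\ge k)=2^{-k}$, and return
\[
\check{\vec x}=\vec x^{(0)}+\sum_{k=1}^N2^k\big(\vec x^{(k)}-\vec x^{(k-1)}\big).
\]
We have $\eps_0+\sum_{k\ge1}2^k(\eps_k+\eps_{k-1})=\eps$, so the triangle inequality gives items~2 and~3. The same bound allows us to take expectations term by term, and the sum telescopes to $\mathbb E[\check{\vec x}]=\lim_k\mathbb E[\vec x^{(k)}]=\hat{\vec x}$. Only $\vec x^{(0)},\dots,\vec x^{(N)}$ are computed. The cost bound follows from $\sum_k2^{-k}\log(1/\eps_k)=O(\log(1/\eps))$.
\end{proof}

\noindent\textbf{A remark.}
The estimator $\bar{\vec x}$ is also dominated node by node when the weights have bounded range.

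\begin{proposition}
Let $\mathcal G$ be undirected, with all edge weights and all $q_i$ in $[1,\chi]$. Then $\Delta_i\le3nm\chi^2\sqrt{\Var(\bar x(i))}$. Consequently, $\Var(\check x(i))\le\eps^2\Var(\bar x(i))$ can be achieved at all nodes at expected cost $m\log^{O(1)}(n)\log(\chi/\eps)$.
\end{proposition}

\begin{proof}
Put $a=\hat x(i)$. For a forest $F$ with its roots forgotten, let $Z(F)=|\bar x(i)-a|$. Let $t$ be the tree of $i$, viewed as hanging from $i$.

The sum of $q_j(y_j-a)$ over $t$ has absolute value at most $n\chi Z(F)$. Over the subtree below an edge $e$, it has absolute value at most $n\chi(Z(F)+Z(F-e))$. Each single term is a signed combination of at most $n$ distinct such sums. So, for $j\in t$,
\[
|y_j-a|\le n^2\chi Z(F)+n\chi\sum_{e\in t}Z(F-e).
\]
If $e$ separates $t$ into parts of total $q$-weights $q'$ and $q''$, then
\[
\frac{\mathbb P(F-e)}{\mathbb P(F)}=\frac{q'q''}{(q'+q'')w(e)}\ge\frac1{2\chi}.
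\]
A given forest equals $F-e$ for at most $m$ pairs $(F,e)$. Therefore $\mathbb E|\tilde x(i)-a|\le(n^2\chi+2nm\chi^2)\mathbb E[Z]$, and $\mathbb E[Z]^2\le\Var(\bar x(i))$. For the last claim, apply Theorem~\ref{thm:main} with accuracy $\eps/(3nm\chi^2)$.
\end{proof}

\section{Node-wise accuracy for other graph problems}\label{sec:other}

\subsection{Interpolation and node classification}
Suppose that a signal $\vec x$ is known on a set $\ell$ that every node can reach, and let $u=\mathcal V\setminus\ell$. For $\mu\ge0$, the interpolated signal solves $(\ma L_{u|u}+\mu\ma I)\hat{\vec x}_u=\ma W_{u|\ell}\vec x_\ell$. This is a Tikhonov problem on the graph induced by $u$, with
\[
q_i=\mu+\sum_{j\in\ell}w(i,j),\qquad q_iy_i=\sum_{j\in\ell}w(i,j)x_j,
\]
and $y_i=0$ where $q_i=0$. Theorem~\ref{thm:main} allows zero entries in $\ma Q$, so it applies directly. The case $\mu=0$ is label propagation.

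Class indicators are non-negative, so one run per class gives all scores with relative error $\eps$. At every node, the class with the largest computed score then has a true score of at least $1-2\eps$ times the best one. The generalized semi-supervised scores studied in~\cite{PABT} differ from a Tikhonov solution only by positive diagonal scalings, so the same conclusion holds for them.

\subsection{General right-hand sides and Markov chains}

\begin{proposition}
For $\vec b\ge0$ and $0<\eps\le1/2$, the vectors $(\ma L+\ma Q)^{-1}\vec b$ and $\vec b^\top(\ma L+\ma Q)^{-1}$ can be computed with relative error $\eps$ in every entry at expected cost $m\log^{O(1)}(n)\log(1/\eps)$. The same holds for the stationary distribution of any irreducible Markov chain with $n$ states and $m$ transitions, and for its expected hitting times of a given state.
\end{proposition}

\begin{proof}
We have $(\ma L+\ma Q)^{-1}=\ma G(\ma D+\ma Q)^{-1}$. Replace $\ma G$ by $\ma G'\ma E$ using Proposition~\ref{prop:traps}, and apply $\ma G'$ using Proposition~\ref{prop:solve}, both with accuracy $\eps/4$. All factors are non-negative, which proves the first claim.

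For a Markov chain with transition probabilities $p_{ij}$, fix a state $o$. On the other states, put $w(i,j)=p_{ij}$ for $i\ne j$, and $q_i=p_{io}$. The hitting times of $o$ are $(\ma L+\ma Q)^{-1}\vec 1$. The stationary probabilities divided by that of $o$ are $\vec b^\top(\ma L+\ma Q)^{-1}$, with $b_j=p_{oj}$. Compute them with accuracy $\eps/3$ and normalize.
\end{proof}

\section{Conclusion}\label{sec:concl}
Unbiasedness and a local error bound, two features of the RSF estimators, are compatible with geometric convergence and a nearly linear cost on every weighted directed graph.

The result is asymptotic. The power of $\log n$ is large, and the method has not been implemented. At low accuracy a few forests may remain cheaper, since sampling them need not read the whole graph. We have not analyzed bit complexity, and it remains open whether the logarithmic factors can be reduced to a practical level.

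\end{document}
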